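# Free Eigenvectors from the Midpoint Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Koolen, Kotłowski and Warmuth that the Krichevsky-Trofimov estimator has the same worst-case regret on density matrices as on a finite alphabet. We keep the data fixed and vary the smoothing constant. The effect of raising this constant by one is bounded by a log-determinant, which is convex in the constant and whose integral is the loss of the best density matrix. The constant $\frac12$ then corresponds to the midpoint rule for this integral. The proof uses only the spectral theorem and one-variable calculus. It gives the exact worst-case regret for every smoothing constant $c\ge\frac12$, so it covers the Laplace estimator as well. The regret bound for Last Step Minimax follows from the same calculation.

## 1 Introduction

We consider the online prediction of $n\times n$ density matrices under the matrix entropic loss. Predicting letters from an alphabet of size $n$ under the log loss is the special case in which the outcomes are the coordinate projections. In general the learner must find an eigensystem as well as $n$ eigenvalues. Warmuth [9] asked when this extra task costs nothing, and called the phenomenon a *free matrix lunch* (FML).

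Koolen, Kotłowski and Warmuth [5] found an exact instance. Their main result [5, Theorem 2] says that passing to matrices leaves the worst-case regret of the Krichevsky-Trofimov (KT) estimator [6] unchanged. They also treat the Laplace estimator and the Last Step Minimax algorithm [8]. Their proof for KT is the only earlier one we know of. It rests on a decomposition inequality for the von Neumann entropy, which they derive from the operator monotonicity of the logarithm. They use this inequality to find the worst outcome in each trial, and then maximize over the possible histories.

In this paper we fix one arbitrary data sequence and compare the smoothing constants $a$ and $a+1$ on it. The comparison telescopes to a single determinant. What remains is the fact that the midpoint rule underestimates the integral of a convex function.

The ingredients have appeared before. Telescoping log-determinants is the idea of the elliptical potential lemma [1, Section 11.7]; see [3, Lemma 6.4] for increments of arbitrary rank. The Jensen step in our Lemma 1 is used in the density matrix calculus of [10]. Integral representations of the entropy by the characteristic polynomial are given by Fannes [2] and by Jozsa and Mitchison [4], and our formula (6) is a variant of these. Our contribution is to connect them through the shift of the smoothing constant. We prove each of them in the form we need.

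**Paper outline** Section 2 fixes the notation. Section 3.1 proves the main theorem, using a one-line determinant inequality that is checked in Appendix A. Section 3.2 deduces the bound for Last Step Minimax. Section 4 compares the proof with the original one, and Section 5 concludes.

## 2 Setup

Fix $n\ge2$ and $T\ge1$. A *density matrix* is a real symmetric positive semidefinite $n\times n$ matrix of trace one. Logarithms are natural, and they act on a symmetric matrix through its eigenvalues. In trial $t=1,\dots,T$ the learner chooses a density matrix $\boldsymbol W_{t-1}$, sees a density matrix $\boldsymbol X_t$, and pays

$$\ell(\boldsymbol W_{t-1},\boldsymbol X_t):=-\operatorname{tr}(\boldsymbol X_t\log\boldsymbol W_{t-1}).$$

Write $\boldsymbol S_t:=\boldsymbol X_1+\dots+\boldsymbol X_t$, with $\boldsymbol S_0=\boldsymbol 0$. As in [5], the *regret* is

$$\sum_{t=1}^T\ell(\boldsymbol W_{t-1},\boldsymbol X_t)-L_T,\qquad\text{where}\quad L_T:=\sum_i\sigma_i\log\frac T{\sigma_i}\tag{1}$$

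and the $\sigma_i$ are the nonzero eigenvalues of $\boldsymbol S_T$. Note that $\sum_i\sigma_i=T$. The term $L_T$ is $T$ times the von Neumann entropy of $\boldsymbol S_T/T$, which is the total loss of the best fixed prediction.

The *matrix* worst-case regret is the supremum of (1) over all sequences of density matrices. The *classical* problem is the special case with diagonal predictions and outcomes in $\{\boldsymbol e_1\boldsymbol e_1^\top,\dots,\boldsymbol e_n\boldsymbol e_n^\top\}$.

## 3 Free Matrix Lunches

We treat Laplace and KT together, and then turn to Last Step Minimax.

### 3.1 Laplace and Krichevsky-Trofimov

For $c>0$, the *add-$c$ estimator* predicts with

$$\boldsymbol W_t:=\frac{\boldsymbol S_t+c\boldsymbol I}{t+nc}.$$

Laplace is the case $c=1$ and KT is the case $c=\frac12$.

**Theorem 1** (Add-$c$ FML). *For every $c\ge\frac12$, the classical and the matrix worst-case regret of the add-$c$ estimator both equal*

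$$C_T(c):=\sum_{t=1}^T\log\frac{t-1+nc}{t-1+c}.$$

This contains Theorems 1 and 2 of [5], with the values $C_T(1)=\log\binom{T+n-1}{n-1}$ and $C_T(\frac12)=\log\frac{\Gamma(T+n/2)\,\Gamma(1/2)}{\Gamma(T+1/2)\,\Gamma(n/2)}$. We need one fact about matrices (see Appendix A).

**Lemma 1.** *If $\boldsymbol A$ is positive definite and $\boldsymbol X$ is a density matrix, then*

$$\operatorname{tr}\big(\boldsymbol X(\log(\boldsymbol A+\boldsymbol I)-\log\boldsymbol A)\big)\;\le\;\log\frac{\det(\boldsymbol A+\boldsymbol X)}{\det\boldsymbol A}.$$

*Proof of Theorem 1.* Fix the data. For $a>0$ put

$$d_t(a):=\log(t-1+a)-\operatorname{tr}\big(\boldsymbol X_t\log(\boldsymbol S_{t-1}+a\boldsymbol I)\big),\qquad D(a):=\sum_{t=1}^Td_t(a).$$

The regret of the add-$c$ estimator is $C_T(c)+D(c)-L_T$. On the classical sequence that repeats $\boldsymbol e_1\boldsymbol e_1^\top$ we have $D(c)=L_T=0$. So it suffices to show that $D(c)\le L_T$ for all data.

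Let $F_t(a):=\log\det(\boldsymbol I+\boldsymbol S_t/a)-\log(1+t/a)$. Lemma 1 with $\boldsymbol A=\boldsymbol S_{t-1}+a\boldsymbol I$ and $\boldsymbol X=\boldsymbol X_t$ gives

$$d_t(a)-d_t(a+1)\;\le\;F_t(a)-F_{t-1}(a).\tag{2}$$

Since $F_0=0$, summing over $t$ yields

$$D(a)-D(a+1)\;\le\;F_T(a)\;=\;\sum_i\log\Big(1+\frac{\sigma_i}a\Big)-\log\Big(1+\frac Ta\Big).\tag{3}$$

The eigenvalues of $\boldsymbol S_{t-1}$ lie in $[0,t-1]$, so $0\le d_t(a)\le\log\frac{t-1+a}{a}$. Hence $D(a)\to0$ as $a\to\infty$.

Using $\sum_i\sigma_i=T$, we find

$$-F_T'(a)=\frac1a\sum_i\sigma_i\Big(\frac1{a+\sigma_i}-\frac1{a+T}\Big)=\sum_i\frac{\sigma_i(T-\sigma_i)}{a(a+\sigma_i)(a+T)}.\tag{4}$$

This is nonnegative and nonincreasing in $a$, so $F_T$ is nonincreasing and convex. Now sum (3) over $a=c,c+1,\dots$, and bound the value of $F_T$ at the midpoint of $(k,k+1)$ by its average there:

$$D(c)\;\le\;\sum_{k=0}^\infty F_T(k+c)\;\le\;\sum_{k=0}^\infty F_T\big(k+\tfrac12\big)\;\le\;\int_0^\infty F_T(a)\,da.\tag{5}$$

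Finally, $aF_T(a)$ tends to $0$ as $a\to0$, and to $\sum_i\sigma_i-T=0$ as $a\to\infty$. Integration by parts and (4) therefore give

$$\int_0^\infty F_T(a)\,da=\sum_i\sigma_i\int_0^\infty\Big(\frac1{a+\sigma_i}-\frac1{a+T}\Big)da=\sum_i\sigma_i\log\frac T{\sigma_i}=L_T.\tag{6}$$

Thus $D(c)\le L_T$. $\qquad\square$

The extremal sequence consists of *dyads*, i.e. density matrices of rank one. So the worst-case regret is the same when only dyads are allowed as outcomes.

### 3.2 Last Step Minimax

In trial $t$, *Last Step Minimax* (LSM) chooses a prediction $\boldsymbol W$ that minimizes $\max_{\boldsymbol X_t}\{\ell(\boldsymbol W,\boldsymbol X_t)-L_t\}$. Classical LSM does so over classical predictions and outcomes. For $n=2$ it was shown in [8] to improve slightly on KT.

The bound $\frac{n-1}2\log(T+1)+1$ of [5, Theorem 3] is obtained by first computing the matrix LSM prediction, using a minimax theorem and a pinching inequality. We can skip that computation, because the KT prediction is one of the candidates in the minimization.

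**Theorem 2** (LSM FML). *In both the classical and the matrix problem, the regret of LSM is at most $C_T(\frac12)\le\frac{n-1}2\log(T+1)+\log2$.*

*Proof.* In an eigenbasis of $\boldsymbol S_{t-1}$, we see that $d_t(a)$ is a convex combination of functions $\log\frac{t-1+a}{\lambda+a}$ with $0\le\lambda\le t-1$. Each of these is convex in $a$, is integrable near $0$, and vanishes at infinity. Put $L_0:=0$. By (2), and by (6) at horizons $t$ and $t-1$,

$$d_t(\tfrac12)\le\int_0^1d_t(a)\,da=\int_0^\infty\big(d_t(a)-d_t(a+1)\big)\,da\le L_t-L_{t-1}.$$

So for every history and every outcome $\boldsymbol X_t$, the KT prediction $\boldsymbol W$ satisfies

$$\ell(\boldsymbol W,\boldsymbol X_t)-L_t+L_{t-1}\;\le\;\log\frac{t-1+n/2}{t-1/2}.\tag{7}$$

LSM minimizes the maximum of the left side over $\boldsymbol X_t$, so its prediction satisfies (7) too. Summing over $t$ bounds its regret by $C_T(\frac12)$.

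For the numerical bound, write

$$C_T(\tfrac12)=\begin{cases}\log2+\sum_{t=1}^{T-1}\log\big(1+\frac{1/2}{t+1/2}\big)&\text{if }n=2,\\[4pt]\log(2T+1)+\sum_{t=1}^{T}\log\big(1+\frac{(n-3)/2}{t+1/2}\big)&\text{if }n\ge3,\end{cases}$$

and use $\log(1+x)\le x$ together with $\sum_{t=1}^T\frac1{t+1/2}\le\int_1^{T+1}\frac{dx}x=\log(T+1)$. $\qquad\square$

## 4 Discussion of the Proof

**Comparison with the original argument** The proof for KT in [5] arrives at the per-trial bound (7) in three stages.

1. The entropy decomposition lemma is proved by differentiating the von Neumann entropy along a line of non-commuting matrices and invoking the operator monotonicity of the logarithm.
2. That lemma reduces each outcome to an eigenvector of $\boldsymbol S_{t-1}$.
3. The resulting expression is maximized over all $\boldsymbol S_{t-1}$ of trace $t-1$. The maximizer is stated there without proof.

Laplace is handled by a separate argument, and the values of the classical regrets are quoted from the literature.

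The proof of Theorem 1 uses no operator monotonicity, no matrix derivative, and no maximization over outcomes or histories. Non-commutativity is dealt with by the multiplicativity of the determinant and the inequality $1+\sum_j\mu_j\le\prod_j(1+\mu_j)$ for $\mu_j\ge0$. The one scalar derivative (4) supplies monotonicity, convexity and the value of the integral. The classical regrets come out of the proof, and (5) shows the role of the constant: Laplace is the right-endpoint rule for the integral (6), and KT is the midpoint rule.

**Individual sequences** The first inequality in (5) holds for every $c>0$, and it says more than a worst-case bound. Gauss's product formula $\Gamma(z)=\lim_{K\to\infty}K!\,K^z/\prod_{k=0}^K(z+k)$, valid for $z>0$, gives

$$\sum_{k=0}^\infty F_T(k+c)=\log\frac{\Gamma(T+c)}{\Gamma(c)}-\sum_i\log\frac{\Gamma(\sigma_i+c)}{\Gamma(c)}.$$

Here the powers of $K$ cancel because $\sum_i\sigma_i=T$. Adding $C_T(c)$, we find that the add-$c$ estimator satisfies

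$$\sum_{t=1}^T\ell(\boldsymbol W_{t-1},\boldsymbol X_t)\;\le\;\log\frac{\Gamma(T+nc)}{\Gamma(nc)}-\sum_i\log\frac{\Gamma(\sigma_i+c)}{\Gamma(c)}.$$

The right side is the exact formula for the classical loss, with the eigenvalues of $\boldsymbol S_T$ in place of the letter counts. In this sense the eigenvectors are free on every sequence.

## 5 Conclusion

We derived the free matrix lunch for KT and Laplace from a determinant inequality and the midpoint rule. The choice of loss matters: for the loss $-\log\operatorname{tr}(\boldsymbol X\boldsymbol W)$, Li and Tseng [7] rule out regret $O(n^\gamma\log T)$ for every $\gamma<2$. Our argument does not settle the conjectures of [5] that the exact worst-case regrets of LSM and of the minimax algorithm are also unchanged for matrices. Those algorithms have no smoothing constant to shift, and it would be interesting to find a substitute.

## A Proof of Lemma 1

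Let $\boldsymbol A$ have eigenvalues $\alpha_i$ and orthonormal eigenvectors $\boldsymbol u_i$. The numbers $p_i:=\boldsymbol u_i^\top\boldsymbol X\boldsymbol u_i$ form a probability vector. The matrix $\boldsymbol M:=\boldsymbol A^{-1/2}\boldsymbol X\boldsymbol A^{-1/2}$ has eigenvalues $\mu_j\ge0$ and trace $\sum_ip_i/\alpha_i$. Starting from the left side of the lemma and using the concavity of the scalar logarithm, we get

$$\sum_ip_i\log\Big(1+\frac1{\alpha_i}\Big)\le\log\Big(1+\sum_j\mu_j\Big)\le\log\prod_j(1+\mu_j)=\log\det(\boldsymbol I+\boldsymbol M)=\log\frac{\det(\boldsymbol A+\boldsymbol X)}{\det\boldsymbol A}.\qquad\square$$
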